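\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Tof}{\mathsf{T}}
\newcommand{\icube}{$\mathrm{I}^3$}

\title{\bf Cross-fitting interactive tests of individual treatment effects:\\ the exact price in false discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
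When each half of a randomized experiment is used to guide the search for responders in the other half, must the error level be halved? The Crossfit-\icube{} algorithm of Duan, Wasserman and Ramdas runs each half at level $\alpha/2$ and bounds the false discovery rate (FDR) by adding the two levels. We show that this loses almost nothing in the worst case: when $2/\alpha$ is an integer, the worst-case FDR lies between $\alpha(1-2^{-2/\alpha})$ and $\alpha$. With $K$ folds, the sharp inflation factor is $\lfloor\log_2K\rfloor+K2^{-\lfloor\log_2K\rfloor}$ instead of $K$. Both facts follow from an exact formula for the worst-case FDR of a general stopping boundary. The formula also gives finite-sample valid rules that run every fold at a level close to $\alpha$. Our main tool is a universality theorem. Analysts who never communicate, and whose only move is to exclude a subject and view its assignment, can give the signs of their surviving null subjects \emph{any} joint law with the correct marginals, to any accuracy. The proof combines a random walk, oblivious transfer and reversible circuits. Interaction is essential: two analysts who fix their rankings before unmasking cannot reach the factor two.
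\end{abstract}

\section{Introduction}

Duan, Wasserman and Ramdas \cite{DWR} identify individuals who respond to a treatment by an interactive procedure called \icube. An analyst who cannot see the treatment assignments excludes subjects one at a time, and learns the assignment of each subject she excludes. To give her something to learn from at the start, their main algorithm, Crossfit-\icube, uses two analysts. Each works on half of the sample and sees the other half in full. Each half is run at level $\alpha/2$, and the discoveries are merged.

The halving can cost all of the power (Remark~\ref{rem:power}), and there is reason to suspect that it is wasteful. The assignments in the two halves are independent, the analysts do not communicate, and neither can change the sign of any estimated effect. This paper asks how dependent their results can be, and what cross-fitting really costs.

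\subsection{An illustrative example}\label{sec:example}

Take four subjects with no treatment effect, so that the signs $s_1,\dots,s_4$ of their estimated effects are fair coin flips. The first analyst must keep one of subjects $1$ and $3$, and she sees $s_2,s_4$. The second must keep one of $2$ and $4$, and she sees $s_1,s_3$. Whatever they do, each kept sign is fair.

Suppose the first keeps subject $3$ if $s_2=-1$, and subject $1$ otherwise. The second keeps subject $2$ if $s_3=+1$, and subject $4$ otherwise. When $(s_2,s_3)=(-1,+1)$ the kept signs differ, and in the other three cases they agree with probability $1/2$. So they agree with probability only $3/8$.

Such negative dependence is harmful. The FDRs of the two halves add up when the halves never report discoveries at the same time. If each analyst chooses in one step, as here, the probability of agreement is at least $1/4$ for any number of subjects. We will see that excluding subjects one at a time can bring it to zero.

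\subsection{Problem setup}

Subject $i\in[n]$ has fixed covariates $X_i$ and potential outcomes $Y_i^T,Y_i^C$. The assignments $A_i\in\{0,1\}$ are independent and fair, and we observe $Y_i=A_iY_i^T+(1-A_i)Y_i^C$. Subject $i$ is \emph{null} if $Y_i^T=Y_i^C$. The false discovery proportion (FDP) of a reported set is its fraction of nulls, taken to be zero for the empty set, and $\FDR=\E[\FDP]$.

As in \cite{DWR}, a regression function $\widehat m$ is computed from $\{Y_j,X_j\}_{j=1}^n$, and $E_i=Y_i-\widehat m(X_i)$ is the residual. The \emph{sign} of subject $i$ is $s_i=+1$ if $(A_i-1/2)E_i>0$, and $s_i=-1$ otherwise. For a set $\cR$ of subjects, $\cR^+$ and $\cR^-$ denote its members of each sign. We call a null subject with $E_i\ne0$ a \emph{coin}. The other nulls always have sign $-1$. Our upper bounds use only that
\begin{equation}\label{eq:fair}
\text{given $\{Y_j,X_j\}_{j=1}^n$ and the non-null assignments, the null assignments are independent and fair.}
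\end{equation}
They therefore also cover the distributional null of \cite{DWR} for independent subjects.

A \emph{boundary} is a nondecreasing integer-valued function $b$ on $\{0,1,\dots\}$ with $b(d)>d$. It gives the number of positive candidates needed to stop when $d$ negative candidates remain. Algorithm~\ref{alg} with $K=2$ and $b(d)=\lceil 2(d+1)/\alpha\rceil$ is Crossfit-\icube.

\begin{algorithm}[h]
\caption{The $K$-fold Crossfit-\icube{} with boundary $b$.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initial state:} The subjects are split at random into $K$ folds of equal size. Analyst $k$ knows all outcomes and covariates, and all assignments outside fold $k$. Her candidate set $\cR_k$ is fold $k$.
\STATE {\bfseries Repeated interaction, separately for each $k$:}
\STATE 1. She is told $|\cR_k^+|$ and $|\cR_k^-|$.
\STATE 2. If $|\cR_k^+|\ge b(|\cR_k^-|)$ or $\cR_k=\emptyset$, her run stops.
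\STATE 3. Otherwise she excludes one subject from $\cR_k$, learns its assignment, and returns to step 1.
\STATE {\bfseries Output:} $\cR_1^+\cup\dots\cup\cR_K^+$.
\end{algorithmic}
\end{algorithm}

The analysts may agree on strategies and random seeds in advance, but they exchange nothing after seeing any assignment. An interactive test promises error control for every analyst. We therefore study
\[
\FDR_K^*(b):=\sup\FDR,
\]
where the supremum is over $n$, the potential outcomes, the covariates, $\widehat m$ and the strategies.

\subsection{Related problem: hat guessing}

Section~\ref{sec:example} is an instance of Levine's hat puzzle \cite{Buhler,AFKK}. Each player wears a stack of random black and white hats, sees the other stacks, and points to one of her own hats. Two players cannot both point to black with probability above $3/8$. The \icube{} adds one move: a player may look at one of her own hats if she then discards it. We solve this two-player game exactly for every stack height. For any number of players, we show that its value tends to $1/2$ as the stacks grow.

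\subsection{An overview of our results}

For a nonnegative random variable $Q$, let $\ES_K(Q)$ be the mean of its top $1/K$ fraction (its expected shortfall). It has two standard forms:
\begin{equation}\label{eq:ES}
\ES_K(Q)=\min_t\{t+K\,\E(Q-t)_+\}=\max_{\PP(B)\le1/K}K\,\E[Q\one_B],
\end{equation}
where $B$ may depend on $Q$ and on independent randomization. Our central result says that \emph{the worst-case FDR with $K$ folds is the worst-case average FDP of a single fold over its unluckiest fraction $1/K$ of experiments}. This is what one would obtain if the folds were arbitrarily dependent. The main work is to show that the analysts can create such dependence from independent assignments.

\subsubsection{Related work in testing}

The counting rule comes from Barber and Cand\`es \cite{BC}, and interactive masking from Lei and Fithian \cite{LF}. Rajchert and Keich \cite{RK} study whether the ``$+1$'' in a single run can be reduced. Cross-screening \cite{ZSR} also lets each half guide the other and halves the level. Cross-weighting \cite{IH} avoids halving, but works with weighted and censored $p$-values. Gui, Small and Ren \cite{GSR} initialize a masking procedure by giving up some of the negative signs.

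For Algorithm~\ref{alg}, the argument of \cite{DWR} gives a factor $K$. The exponential tail bounds of Katsevich and Ramdas \cite{KR} can be used to reduce this to order $\log K$, but they do not identify the constant. Runs can also be merged through e-values \cite{RB}, which allow arbitrary dependence. We know of no earlier result on which dependence structures interactive cross-fitting can produce, or on its exact worst-case FDR.

Our upper bound combines the inequality of Lai and Robbins \cite{LR} for a maximum with the negative binomial law of false discoveries used by Janson and Su \cite{JS}. Our construction borrows the bracketing rule of Greene and Kleitman \cite{GK}, the use of oblivious transfer to multiply shared bits \cite{GMW}, and a generation theorem for reversible circuits \cite{SPMH}.

\subsubsection{Paper outline}

Section~\ref{sec:fdr} gives the worst-case FDR and the resulting stopping rules. Section~\ref{sec:dep} presents the universality theorem. Section~\ref{sec:frozen} treats analysts who do not interact, and Section~\ref{sec:summary} concludes. Extensions are in Appendix~\ref{app:ext}, and proofs are in Appendices~\ref{app:dep} and~\ref{app:fdr}.

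\section{Cross-fitted algorithms with sharp FDR control}\label{sec:fdr}

\subsection{The level at which each fold should be run}

For $q\in(0,1)$ and an integer $c\ge1$, let a fold stop when
\[
\frac{\max\{|\cR_k^-|+1,\;c\}}{\max\{|\cR_k^+|,\;1\}}\le q,
\qquad\text{that is,}\qquad b_{q,c}(d):=\Big\lceil\frac{\max\{d+1,c\}}{q}\Big\rceil .
\]
For $c=1$ this is the \icube{} at level $q$. A larger $c$ only adds the requirement that a fold report at least $c/q$ subjects or none.

Let $N_c$ be the number of pluses before the $c$-th minus in a sequence of independent fair signs, and put
\[
\Gamma(K,c):=\frac{\ES_K(N_c)}{c},\qquad u_m:=\binom{2m}{m}4^{-m}\sim\frac1{\sqrt{\pi m}} .
\]

\begin{theorem}\label{thm:main}
For all $K$, $c$ and $q$, we have $\FDR_K^*(b_{q,c})\le q\,\Gamma(K,c)$. If $c/q$ is an integer, then also
\[
\FDR_K^*(b_{q,c})\ge q\,\Gamma(K,c)-\frac{qK}{c}\,\E(N_c-c/q)_+ .
\]
The constant satisfies
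\[
\Gamma(K,1)=\lfloor\log_2K\rfloor+\frac{K}{2^{\lfloor\log_2K\rfloor}},\qquad
\Gamma(2,c)=1+2u_c,\qquad
\Gamma(K,c)\le1+\sqrt{\frac{2(K-1)}{c}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The gap between the two bounds is exponentially small in $1/q$. For $c=1$ it equals $qK2^{-1/q}$, which answers our opening question.

\begin{corollary}
If $2/\alpha$ is an integer, the worst-case FDR of Crossfit-\icube{} at target level $\alpha$ lies between $\alpha(1-2^{-2/\alpha})$ and $\alpha$.
\end{corollary}

At the level $\alpha=0.2$ used in \cite{DWR}, the FDR can exceed $0.1998$. If each half were run at level $0.2$, it could exceed $0.387$.

Theorem~\ref{thm:main} also shows where power can be gained: running each fold at $q=\alpha/\Gamma(K,c)$ controls the FDR at $\alpha$. With ten folds, each analyst trains on $90\%$ of the data and may use level $\alpha/4.25$ instead of $\alpha/10$. With a large $c$, the level is close to $\alpha$ (Table~\ref{tab}).

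\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$K$&2&3&5&10&20\\\hline
$\Gamma(K,1)$&2&2.5&3.25&4.25&5.25
\end{tabular}
\qquad
\begin{tabular}{c|ccccc}
$c$&1&2&5&10&50\\\hline
$\Gamma(2,c)$&2&1.75&1.493&1.353&1.160
\end{tabular}
\caption{The factor by which the target level is divided (rounded up).}\label{tab}
\end{table}

\begin{remark}\label{rem:power}
The gain can be from power zero to power one. Draw subjects independently, without covariates, and take $\widehat m=0$. With probability $\theta$ let $(Y^T,Y^C)=(1,-1)$; otherwise let $Y^T=Y^C$ be a fair sign. Suppose that $\rho:=(1-\theta)/(1+\theta)$ lies in $(\alpha/2,\alpha)$.

The signs are i.i.d., independent of the outcomes, with odds $\rho$ of being negative. By Lemma~\ref{lem:order} they remain i.i.d.\ when listed in reverse order of exclusion. By the strong law, Crossfit-\icube{} reports $O_P(1)$ subjects, whatever the analysts do. If $c$ is fixed so that $q=\alpha/\Gamma(2,c)>\rho$, then with probability tending to one the boundary $b_{q,c}$ stops at once and reports every responder.
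\end{remark}

\subsection{General stopping boundaries}

Let $\xi_1,\dots,\xi_L$ be independent fair signs, and let $V_j$ and $D_j$ count the pluses and minuses among the first $j$. A player who knows $V_L$ uncovers $\xi_L,\xi_{L-1},\dots$ and stops when $J$ signs remain. Formally, $J\in\{0,\dots,L\}$ and
\[
\{J=j\}\in\cG_j:=\sigma(\omega,V_j,\xi_{j+1},\dots,\xi_L),
\]
where $\omega$ is an independent seed. We call this a \emph{stopped urn}. Its payoff is
\[
Q_b:=\frac{V_J}{\max\{V_J,\;b(D_J)\}} .
\]
This is the largest FDP that a fold can report while holding $V_J$ positive and $D_J$ negative coins.

\begin{theorem}\label{thm:general}
For every $K$ and every boundary $b$,
\[
\FDR_K^*(b)=\sup\ES_K(Q_b),
\]
where the supremum is over all stopped urns.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The theorem limits what any boundary can achieve.

\begin{corollary}\label{cor:limits}
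Let $b$ be any boundary.
\begin{enumerate}
\item[(a)] If $\FDR_K^*(b)\le\alpha$, then for every $d\ge0$,
\[
\alpha\, b(d)\ge(d+1)\,\Gamma(K,d+1)-K\,\E(N_{d+1}-b(d))_+ .
\]
\item[(b)] If $K\ge2$ and $\lambda:=\limsup_{d\to\infty} d/b(d)<1$, then $\FDR_K^*(b)>\lambda$.
\end{enumerate}
\end{corollary}

The rule with $c=d+1$ and $q=\alpha/\Gamma(K,c)$ attains the bound in (a) at $d$, apart from rounding and the tail term. With two folds, the usual count $d+1$ must thus be raised to $2$ at $d=0$, and to about $d+2\sqrt{d/\pi}$ for large $d$. By (b), the limiting level $\lambda$ of a valid boundary is always below $\alpha$, although Theorem~\ref{thm:main} lets it be arbitrarily close.

\section{Interaction can produce arbitrary dependence}\label{sec:dep}

An \emph{exclusion rule} acts on a set of coins. It uncovers them one at a time, choosing each from the signs seen so far. It ends with an ordered list of a prescribed number of coins that are still covered, its \emph{survivors}. The signs of the survivors are independent and fair under any one rule. The question is how the survivors of different rules can be related.

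\subsection{Two analysts with opposite signs}

Number the coins $1,\dots,2m$. Algorithm~\ref{alg:walk} started at $h=1$ is the \emph{odd rule}, and started at $h=2$ it is the \emph{even rule}. For $m=2$ these are the strategies of Section~\ref{sec:example}.

\begin{algorithm}[h]
\caption{An exclusion rule with one survivor.}\label{alg:walk}
\begin{algorithmic}
\STATE 1. Hold coin $h$ covered. Uncover coins $h+1,h+2,\dots$, going no further than coin $2m-1$.
\STATE 2. As soon as $s_{h+1}+\dots+s_j=-1$, uncover coin $h$, set $h\leftarrow j+1$, and return to step 1.
\STATE 3. If step 1 runs out of coins first, keep coin $h$ and uncover all the others.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
The odd rule always keeps an odd-numbered coin, and the even rule an even-numbered coin. The two kept signs agree with probability exactly $u_m$. No two exclusion rules on $2m$ coins have a smaller probability of agreement, even if they are told the number of pluses.
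\end{theorem}

Here is the idea; the proof is in Appendix~\ref{app:two}. View the signs as the steps of a walk. One rule ends up holding the step that first enters the global minimum, and the other holds the step that last leaves it. Neither knows which of the two it holds. Because of the parities, the rules can be run on two separate folds. After recoloring one stack, the two-player hat game with discards and $m$ hats each has value exactly $(1-u_m)/2$.

\subsection{Any number of analysts with any joint law}

\begin{theorem}\label{thm:univ}
Let $\nu$ be a law on $(\{\pm1\}^L)^K$ whose $K$ marginals are uniform, and let $\varepsilon>0$. Suppose each fold contains sufficiently many coins, whose identities the analysts know. Then each analyst can choose an exclusion rule for her own coins, as a function of the signs in the other folds, so that the $K$ strings of $L$ surviving signs have a joint law within total variation distance $\varepsilon$ of $\nu$.

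If the probabilities of $\nu$ are dyadic, $O_\nu(\varepsilon^{-2})$ coins per fold suffice.
\end{theorem}

By Theorem~\ref{thm:two}, the order $\varepsilon^{-2}$ cannot be improved in general.

The proof, in Appendix~\ref{app:univ}, runs as follows. Theorem~\ref{thm:two} lets one analyst negate a sign that she has not seen, by switching from the odd rule to the even rule. So she can add any known vector to an unseen bit string $Z$. We extend this to linear maps of $Z$, and then to one nonlinear map. These maps generate all even permutations of the values of $Z$. Finally, the analysts apply different permutations to one common string, which none of them knows.

\section{Cross-fitting without interaction}\label{sec:frozen}

Call an analyst \emph{non-interactive} if her order of exclusion is determined by the outcomes, the covariates, the assignments in the other folds and her seed. This is the usual form of cross-fitting, in which a score is trained once.

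\begin{theorem}\label{thm:frozen}
With two non-interactive analysts and the boundary $b_{q,1}$, we have $\FDR\le(2-\tfrac1{32})q$.
\end{theorem}

The proof is in Appendix~\ref{app:frozen}. We do not claim that this constant is sharp. It shows that the factor two can be approached only through interaction.

\section{Summary}\label{sec:summary}

Interactive runs on independent folds can be as dependent as their marginal laws allow. This determines the worst-case FDR of every boundary. The halving in Crossfit-\icube{} is needed for its stopping rule, further folds cost only a logarithmic factor, and a minimum number of discoveries per fold removes most of the cost.

The analysts in our lower bounds are adversarial, and the constant in Theorem~\ref{thm:univ} can be very large. The lower bounds therefore concern guarantees that hold for all analysts, and do not predict the FDR of a typical one. The sharp constant for non-interactive analysts remains open.

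\appendix

\section{Extensions}\label{app:ext}

\subsection{FDR control of nonpositive effects}

The MaY-\icube{} of \cite{DWR} tests the null $Y_i^T\le Y_i^C$. It also masks the outcomes of candidates, and it computes $\widehat m$ from the other folds. Theorems~\ref{thm:main} and~\ref{thm:general} hold for it unchanged when the potential outcomes are fixed.

To see this, condition on the other folds. A null subject cannot satisfy both $Y_i^T>\widehat m(X_i)$ and $Y_i^C<\widehat m(X_i)$. So either its sign is always negative, or its sign is fair and determines $(A_i,Y_i)$. The upper bound in Appendix~\ref{app:general} applies with the latter subjects as coins, conditioning only on the split, the seeds and the remaining assignments. The lower bound applies because its analysts never use the outcome of a candidate.

\subsection{Pooling the counts}

One might let each analyst stop when she likes, and report the union if $1+\sum_k|\cR_k^-|\le q\sum_k|\cR_k^+|$. The sharp inflation factor is then $K$.

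For the upper bound, the FDP is at most $q$ times the sum of the $K$ ratios $V_J/(D_J+1)$, one for each fold. Each has mean at most one by \eqref{eq:cond}. For the lower bound, let $q=1/(Kr)$ and use the population of Appendix~\ref{app:general}. By Theorem~\ref{thm:univ}, the analysts can all hold the same string of $r$ signs, with probability close to one. Each uncovers from the end until no minus remains, and keeps just enough responders to have $r$ positive candidates and no negative ones. The union is reported, and the FDR approaches $\E\min\{N_1,r\}/r=Kq(1-2^{-r})$.

\section{Proof of the dependence results}\label{app:dep}

\begin{lemma}\label{lem:order}
Let a deterministic rule uncover $L$ signs one at a time, each choice depending on the total number of pluses and on the signs already uncovered. Call the signs $\xi_L,\dots,\xi_1$ in the order uncovered. If the original signs are i.i.d., then $\xi$ has the same law.
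\end{lemma}

\begin{proof}
From $\xi$ we can read off the number of pluses and then replay the rule, which recovers the original vector. So the map to $\xi$ is a bijection of $\{\pm1\}^L$, and it preserves the number of pluses.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
In step 2 of Algorithm~\ref{alg:walk}, $j-h$ is odd, so the parity of $h$ never changes.

Put $W_1=0$ and $W_j=s_2+\dots+s_j$ for $2\le j\le2m-1$. Let $i_0$ and $i_1$ be the first and last minimizers of $W$. We claim that every held position $h\ge2$ satisfies
\begin{equation}\label{eq:inv}
W_{h-1}=\min_{i\le h-1}W_i .
\end{equation}
This is trivial for $h=2$. When the rule moves from $h$ to $j+1$, the value $W_j=W_h-1$ is below $W_h,\dots,W_{j-1}$. If $h\ge2$, it is also at most $W_{h-1}$. So \eqref{eq:inv} follows by induction.

Now let $h$ be the final position. If $h<2m$, then $W_i\ge W_h$ for all $i\ge h$. Together with \eqref{eq:inv}, this gives:
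\begin{itemize}
\item $h=i_0$ if $h=1$, or if $1<h<2m$ and $s_h=-1$;
\item $h=i_1+1$ if $h=2m$, or if $1<h<2m$ and $s_h=+1$.
\end{itemize}
The two rules keep different coins, so they keep $i_0$ and $i_1+1$ in some order.

If $i_0>1$ and $i_1<2m-1$, these coins have signs $-1$ and $+1$. Otherwise one of them is coin $1$ or coin $2m$. These two coins do not enter $W$, so the conditional probability of agreement is then $1/2$. A simple random walk of $2m-2$ steps stays nonnegative with probability $u_{m-1}$. It stays nonnegative and ends at zero with probability $u_{m-1}/m$. By time reversal and inclusion--exclusion, the probability of agreement is
\[
\tfrac12\,\PP(i_0=1\text{ or }i_1=2m-1)=\tfrac12\big(2u_{m-1}-u_{m-1}/m\big)=u_m .
\]

For optimality, let $f$ and $g$ be the signs kept by any two rules, and let $S=\sum_{i=1}^{2m}s_i$. Lemma~\ref{lem:order} gives $\E[f\mid S]=\E[g\mid S]=S/(2m)$. Hence
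\[
\PP(f=g)=\tfrac12\E|f+g|\ge\frac{\E|S|}{2m}=u_m .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

Fix $\ell\ge3$ and identify signs with elements of $\F_2$. Let $\cT$ be the group of translations of $\F_2^\ell$, and let $\cA$ be the group of invertible affine maps. Let
\[
\Tof(z)=z+z_1z_2e_3
\]
be the Toffoli map, where $e_3$ is the third basis vector. Products of maps, and of sets of maps, denote composition.

We use one published result \cite{SPMH}: every even permutation of $\F_2^\ell$ is a composition of maps of the forms $z\mapsto z+e_i$, $z\mapsto z+z_je_i$ and $z\mapsto z+z_jz_ke_i$, with $i,j,k$ distinct. The first two forms are affine, and the third is conjugate to $\Tof$ by a permutation of coordinates. So the group generated by $\cA$ and $\Tof$ contains all even permutations.

Call a set $\cP$ of permutations of $\F_2^\ell$ \emph{$\delta$-programmable} if there exist
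\begin{itemize}
\item a finite \emph{block} of coins;
\item a function $Z$ of their signs, the \emph{key}, which is uniform on $\F_2^\ell$;
\item for each $\pi\in\cP$, an exclusion rule whose $\ell$ survivors spell $\pi(Z)$ with probability at least $1-\delta$.
\end{itemize}
We repeatedly use the following observation.

\begin{quote}
$(*)$ Suppose $\cP=\cP\cT$ is $\delta$-programmable, and take several independent copies of its block. Uncover whole copies, in an adaptive order, until one is left. Let $z$ be its key, and let $t$ be any function of what was uncovered. Then $z+t$ is uniform, and for any $\pi\in\cP$ we can spell $\pi(z+t)$ with probability at least $1-\delta$.
\end{quote}
Indeed, the remaining copy is independent of what was uncovered, and we run on it the rule for $\pi(\cdot+t)\in\cP$.

\begin{lemma}\label{lem:prog}
\begin{enumerate}
\item[(a)] $\cT$ is $\ell u_m$-programmable with $2m\ell$ coins.
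\item[(b)] If $\cP=\cP\cT$ is $\delta$-programmable, then so is $\cP\cA$.
\item[(c)] If $\cP=\cP\cA$ is $\delta$-programmable, then so is $\cP':=\cP\cup\cP\Tof$, and $\cP'=\cP'\cT$.
\end{enumerate}
In (b) and (c), the block grows by a factor that depends only on $\ell$.
\end{lemma}

\begin{proof}
(a) Take $\ell$ groups of $2m$ coins, and let $Z_i$ be the sign kept by the odd rule in group $i$. To spell $Z+t$, use the odd rule in the groups with $t_i=0$ and the even rule in the others. By Theorem~\ref{thm:two}, each coordinate fails with probability at most $u_m$.

(b) Take one copy of the block, with key $z_\Lambda$, for each invertible linear map $\Lambda$. Define the new key $Z=\sum_\Lambda\Lambda^{-1}z_\Lambda$. For any $\Lambda$ and $t$, the vector $\Lambda Z+t$ equals $z_\Lambda$ plus a function of the other copies. Now apply $(*)$.

(c) Take four copies, with keys $x^0,x^1,y^0,y^1$. Superscripts lie in $\F_2$, and subscripts denote coordinates. Put $x=x^0+x^1$, $y=y^0+y^1$ and
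\[
\beta=y_1y_2+y_2^{1}+x_2^{1+y_1},\qquad
\gamma=x_1x_2+x_2^{1}+y_2^{1+x_1}.
\]
Checking the two values of $x_1$ shows that $y_2^1+y_2^{1+x_1}=x_1y_2$. Likewise $x_2^1+x_2^{1+y_1}=y_1x_2$. (This is how oblivious transfer splits a product into two shares.) Therefore
\[
\beta+\gamma=(x_1+y_1)(x_2+y_2).
\]
Define the new key $Z=x+y+\beta e_3$. Then $\Tof(Z)=x+y+\gamma e_3$, so
\[
Z=x^{y_1}+\big[x^{1+y_1}+y+\beta e_3\big],\qquad
\Tof(Z)=y^{x_1}+\big[y^{1+x_1}+x+\gamma e_3\big].
\]
The first bracket is known once we uncover the copies of $y^0$ and $y^1$, and then the copy of $x^{1+y_1}$. This leaves the copy of $x^{y_1}$ untouched. By $(*)$, $Z$ is uniform and we can spell $\pi(Z)$ for every $\pi\in\cP$. Exchanging the roles of $x$ and $y$, we can spell $\pi(\Tof(Z))$.

Finally, if $w=\Tof(z)$, then
\[
\Tof(z+t)=w+(t_2w_1+t_1w_2)e_3+\Tof(t),
\]
which is an invertible affine function of $w$. So $\Tof\cT\subseteq\cA\Tof$, and hence $\cP'\cT=\cP'$.
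\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
By Lemma~\ref{lem:prog}, the sets $\cP_0=\cA$ and $\cP_{i+1}=\cP_i\cup\cP_i\Tof\cA$ are all $\ell u_m$-programmable. They reach the group generated by $\cA$ and $\Tof$ after a number of steps that depends only on $\ell$. So the even permutations are $\ell u_m$-programmable with $O_\ell(m)$ coins.

Next we encode $\nu$ by permutations. Take $\ell\ge\max\{3,L+1\}$. For each tuple $w=(w^1,\dots,w^K)$, reserve $\lfloor2^\ell\nu(w)\rfloor$ points of $\F_2^\ell$, and on them set $\psi_k=w^k$ for all $k$. Fewer than $2^{KL}$ points are left over. Since $\nu$ has uniform marginals, each fiber of $\psi_k$ has at most $2^{\ell-L}$ points so far. Extend each $\psi_k$ to the leftover points so that all its fibers have exactly this size. For uniform $U$, the law of $(\psi_1(U),\dots,\psi_K(U))$ is within $2^{KL-\ell}$ of $\nu$. It equals $\nu$ if all the numbers $2^\ell\nu(w)$ are integers.

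Choose a permutation $\pi_k$ of $\F_2^\ell$ whose first $L$ coordinates are $\psi_k$. By swapping two points within a fiber if necessary, we may take $\pi_k$ to be even.

Place one programmable block in each fold, with keys $Z^1,\dots,Z^K$, and let $U=\sum_kZ^k$. Analyst $k$ sees the other folds, so she knows $t^k=\sum_{j\ne k}Z^j$. Translations are even, so she can run the rule for $\pi_k(\cdot+t^k)$. She keeps its first $L$ survivors. With probability at least $1-K\ell u_m$, every analyst $k$ then holds $\psi_k(U)$. The total error is at most $2^{KL-\ell}+K\ell u_m$, and we choose $\ell$ and then $m$ large. For dyadic $\nu$, a fixed $\ell$ removes the first term, and $m=O_\nu(\varepsilon^{-2})$ suffices.
\end{proof}

\section{Proof of error controls and their sharpness}\label{app:fdr}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
\textbf{Upper bound.} Fix a fold $k$. Condition on the outcomes, the covariates, the split, the seeds, and all assignments except those of the coins in fold $k$. By \eqref{eq:fair}, these coins have independent fair signs.

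The counts shown to analyst $k$ are determined by the initial number of positive coins and the signs she has uncovered. Continue her run past its stopping time in a predetermined order. It is then a rule as in Lemma~\ref{lem:order}. List the signs of the coins in reverse order of exclusion, and let $J$ be the number of coins among her candidates when she stops. This is a stopped urn; call its payoff $Q^k$.

She reports exactly $V_J$ nulls. If she reports anything, then $|\cR_k^+|\ge b(|\cR_k^-|)\ge b(D_J)$ and $|\cR_k^+|\ge V_J$. So her FDP is at most $Q^k$.

The FDP of the union is a weighted average of the FDPs of the folds. Let $\bar Q$ have the average of the unconditional laws of $Q^1,\dots,Q^K$. For every $t$,
\[
\FDR\le\E\max_kQ^k\le t+\sum_k\E(Q^k-t)_+=t+K\,\E(\bar Q-t)_+ .
\]
Thus $\FDR\le\ES_K(\bar Q)$. An urn of length less than $n$ can be lengthened to $n$ by adding signs that are discarded first. There are finitely many deterministic stopping rules of length $n$, and the seed $\omega$ can select among them. So $\bar Q$ has the law of the payoff of a single stopped urn.

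\medskip\noindent
\textbf{Lower bound.} Fix a stopped urn and $\varepsilon>0$, and write $v=\ES_K(Q_b)$.

\emph{Step 1: remove the randomization.} Take an event $B$ attaining the maximum in \eqref{eq:ES}. The pair $(J,B)$ is a mixture of finitely many deterministic pairs. Round the weights down to dyadic numbers, and give the remaining weight to a pair with $B=\emptyset$. A dyadic mixture can be generated from extra signs that are uncovered first. We obtain a length $L$, a deterministic stopping rule $J$, and a set $B\subseteq\{\pm1\}^L$ whose membership is known on stopping, such that
\[
K|B|\le2^L,\qquad K\,\E[Q_b\one_B]\ge v-\varepsilon .
\]

\emph{Step 2: choose a joint law.} Number the strings $0,\dots,2^L-1$, listing $B$ first. Let $U$ be a uniform number in this range, and let $\xi^k$ be the string numbered $U+k|B|$ modulo $2^L$. Each $\xi^k$ is uniform, and the $K$ events $\{\xi^k\in B\}$ are disjoint. Let $\nu$ be the law of $(\xi^1,\dots,\xi^K)$.

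\emph{Step 3: choose a population.} Take $\widehat m=0$ and three kinds of subject, with the kind recorded in the covariate:
\begin{itemize}
\item $n/6$ coins, half with $Y^T=Y^C=1$ and half with $Y^T=Y^C=-1$;
\item $n/6$ \emph{responders} with $(Y^T,Y^C)=(1,-1)$, whose sign is always $+1$;
\item $2n/3$ \emph{blanks} with $Y^T=Y^C=0$, whose sign is always $-1$.
\end{itemize}
Let $n$ be a large multiple of $12K$. With probability at least $1-\varepsilon$, every fold has enough coins for Theorem~\ref{thm:univ}, at least $b(L)$ responders, and a majority of blanks. As long as all its blanks are candidates, such a fold has $|\cR_k^+|\le|\cR_k^-|<b(|\cR_k^-|)$ and cannot stop.

\emph{Step 4: choose the strategies.} The analysts first use Theorem~\ref{thm:univ} to reduce their coins to strings whose joint law is within $\varepsilon$ of $\nu$. Each analyst then plays the stopping rule $J$ on her string. She can do so because $V_j$ equals $|\cR_k^+|$ minus the known number of responders.

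If her string is not in $B$, she excludes all remaining coins and responders, and so reports nothing. If it is in $B$, she excludes responders until $|\cR_k^+|=\max\{V_J,b(D_J)\}$. She then excludes blanks, which leaves $\cR_k^+$ unchanged. Her run stops at the latest when the blanks are gone, since then $|\cR_k^-|=D_J$. Her FDP is $Q_b$.

Under $\nu$ at most one analyst reports, so the mean FDP of the union is $K\,\E[Q_b\one_B]$. Since the FDP lies in $[0,1]$, the actual FDR is at least $v-3\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:limits}}\label{app:main}

\begin{proof}
\textbf{Upper bound.} Extend the string of a stopped urn by further independent fair signs, and define $N_c$ from $\xi_1,\xi_2,\dots$. We claim that
\begin{equation}\label{eq:cond}
\frac{V_J}{\max\{D_J+1,c\}}\le\frac{\E[N_c\mid\cG_J]}{c},\qquad\text{with equality when }D_J\ge c .
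\end{equation}
If $D_J<c$, then $N_c\ge V_J$. Suppose $D_J\ge c$. Given $\cG_J$, the first $J$ signs are uniformly arranged. Their minuses divide the pluses into $D_J+1$ exchangeable runs, possibly empty, and $N_c$ is the total length of the first $c$ runs. This proves \eqref{eq:cond}.

For $b=b_{q,c}$ it follows that $Q_b\le(q/c)\,\E[N_c\mid\cG_J]$. Jensen's inequality and the first form in \eqref{eq:ES} give $\ES_K(Q_b)\le q\,\Gamma(K,c)$. Now apply Theorem~\ref{thm:general}.

\medskip\noindent
\textbf{Lower bounds.} Let $b$ be any boundary and $d\ge0$. Take $L=b(d)+d$, and let $J$ be the largest $j\le L$ with $D_j\le d$. If $D_L>d$, then $D_J=d$ and $V_J=N_{d+1}$. Otherwise $N_{d+1}\ge V_L\ge b(d)\ge b(D_L)$. In both cases the payoff is
\[
Q_{(d)}:=\frac{\min\{N_{d+1},b(d)\}}{b(d)} .
\]
Theorem~\ref{thm:general} and the second form in \eqref{eq:ES} give
\[
b(d)\,\FDR_K^*(b)\ge\ES_K(N_{d+1})-K\,\E(N_{d+1}-b(d))_+ .
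\]
This proves Corollary~\ref{cor:limits}(a). Taking $d=c-1$ gives the lower bound in Theorem~\ref{thm:main}.

For Corollary~\ref{cor:limits}(b), note that $Q_{(d)}\to\lambda$ in probability along a subsequence, while $\PP(Q_{(0)}=1)>0$. Mix the urns for $0$ and $d$ with equal weights. The limiting payoff has mass at least $1/2\ge1/K$ on $[\lambda,1]$ and positive mass at $1$. Its $\ES_K$ therefore exceeds $\lambda$. The claim follows because $\ES_K$ is continuous under weak convergence on $[0,1]$.

\medskip\noindent
\textbf{The constants.} Summing the tail probabilities of the top $1/K$ fraction gives
\[
\ES_K(N_c)=\sum_{j\ge1}\min\{1,K\,\PP(N_c\ge j)\}.
\]
Since $\PP(N_1\ge j)=2^{-j}$, this yields $\Gamma(K,1)$.

Let $S_j=\xi_1+\dots+\xi_j$. The event $\{N_c\ge c\}$ equals $\{S_{2c-1}>0\}$ and has probability $1/2$. On it, the mean of $N_c$ given the first $2c-1$ signs is $V_{2c-1}+(c-D_{2c-1})=c+S_{2c-1}$. Hence
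\[
\ES_2(N_c)=c+\E|S_{2c-1}|=c+\E|S_{2c}|=c+2cu_c .
\]

Finally, $N_c$ has mean $c$ and variance $2c$. If $\PP(B)=1/K$, the Cauchy--Schwarz inequality gives
\[
K\,\E[N_c\one_B]-c=\mathrm{Cov}(N_c,K\one_B)\le\sqrt{2c(K-1)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

\begin{proof}
Condition on everything except the sign vectors $x$ and $y$ of the coins in the two folds. Form the stopped urns of Appendix~\ref{app:general}, continuing each run in its fixed order. Let $M_k=V_J/(D_J+1)$ for fold $k$, so that $\FDP\le q\max\{M_1,M_2\}$. If a fold has no coins, then \eqref{eq:cond} gives $\FDR\le q$. Otherwise, let $F_k$ be the event that the last coin in the order of analyst $k$ is negative.

\emph{Step 1: $\PP(F_1\cap F_2)\ge1/8$.} This is the known $3/8$ bound for Levine's puzzle \cite{Buhler,AFKK}, and we include a proof. The last coins have signs $x_{I(y)}$ and $y_{I'(x)}$ for some functions $I,I'$. Both have mean zero, and
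\[
\E[x_{I(y)}y_{I'(x)}]=\sum_{i,j}\E\big[x_i\one\{I'(x)=j\}\big]\;\E\big[y_j\one\{I(y)=i\}\big].
\]
For an indicator function $a$, Bessel's inequality applied to its odd part gives
\[
\sum_i\big(\E[x_ia(x)]\big)^2\le\tfrac14\E\big(a(x)-a(-x)\big)^2\le\tfrac12\E a(x).
\]
So each of the two arrays in the double sum has sum of squares at most $1/2$. By Cauchy--Schwarz the double sum is at least $-1/2$. Therefore $\PP(F_1\cap F_2)\ge(1-1/2)/4$.

\emph{Step 2: a slack in Jensen's inequality.} Fix a fold, and drop the indices $k$ and $J$ from $M,V,D,F$. Put $p=\PP(F\mid\cG_J)$, and note that $F=\{N_1=0\}$. We claim that
\begin{equation}\label{eq:slack}
\E[(N_1-1)_+\mid\cG_J]\ge(M-1)_++\tfrac14\,p\,\one\{M>1/2\}.
\end{equation}
If $D=0$, then $N_1\ge V=M$, and $M>1/2$ forces $p=0$. If $D\ge1$, then $p=D/(V+D)$, and by \eqref{eq:cond} the left side equals
\[
M-1+p=p\,\frac{V(V-1)}{D(D+1)} .
\]
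This settles the cases $M\ge1$ and $M\le1/2$. If $1/2<M<1$, then $2V\ge D+2$, so the last fraction is at least $1/4$. This proves \eqref{eq:slack}. Since $\E(N_1-1)_+=1/2$, we obtain
\[
\E(M_k-1)_+\le\tfrac12-\tfrac14\PP(F_k,\,M_k>1/2).
\]

\emph{Step 3: combine.} We have
\[
\max\{M_1,M_2\}\le1+(M_1-1)_++(M_2-1)_+-\tfrac12\one\{M_1\le1/2,\,M_2\le1/2\}.
\]
On $F_1\cap F_2$, either both $M_k\le1/2$, or the event $\{F_k,\,M_k>1/2\}$ occurs for some $k$. Taking expectations,
\[
\E\max\{M_1,M_2\}\le2-\tfrac14\PP(F_1\cap F_2)\le2-\tfrac1{32}.\qedhere
\]
\end{proof}

\end{document}
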